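# A Direct Proof of the Guaranteed Cost Conditions for Uncertain Nonlinear Quadratic Systems with Constrained Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merola, Cosentino, Colacino and Amato gave linear matrix inequality (LMI) conditions for the state feedback control of quadratic systems with norm-bounded uncertainties. When these conditions are feasible and no disturbance acts, the resulting controller ensures, for all initial states in a given polytope: i) exponential convergence to the origin; ii) a quadratic bound on an integral cost; iii) prescribed bounds on the inputs. This paper gives a short proof of their theorem under the original hypotheses. The main LMI is evaluated at one vector, built from the state and the uncertainty, and the value is the Lyapunov derivative plus the running cost plus a nonnegative remainder. No Schur complement, congruence transformation or uncertainty-bounding lemma is needed. Changing two entries of the vector proves that their second set of LMIs gives an $\mathcal L_2$-gain below one, for zero initial state and disturbances of energy at most one.

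## 1 Introduction

This paper aims at a simple and self-contained proof of the main result of Merola, Cosentino, Colacino and Amato [1, Theorem 1], a sufficient condition for the guaranteed cost control of uncertain nonlinear quadratic systems (NQSs).

Guaranteed cost control originates in [2], and was developed for linear systems with norm-bounded uncertainties in [3]. For NQSs, the domain of attraction is studied in [4] and stabilization in [5]. Those works place an ellipsoid between a given polytope and an enlarged copy of it, and check a matrix inequality at the vertices of the copy. Guaranteed cost control of uncertain NQSs is addressed in [6] and then in [1], which covers input constraints and disturbance attenuation.

The proof in [1], the only one of this theorem known to us, works from both ends towards an intermediate state-dependent inequality of Riccati type. At one end, the Lyapunov derivative is majorized by two applications of a lemma derived from Petersen's [7]. At the other, the LMI is transformed by Schur complements and a congruence. The remaining LMIs are handled by results on ellipsoids from [8], further Schur complements and an estimate with matrix square roots. The later work [9], which obtains different conditions for quadratic-bilinear systems, also relies on a congruence, Petersen's lemma and a Schur complement.

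Here the intermediate inequality is never formed, and each LMI is simply evaluated at a vector. The point is to let the vector for the main LMI depend on the uncertainty, so that the uncertain terms are reproduced exactly and do not have to be estimated. The proof then has three parts: i) three one-line evaluations locate an ellipsoid and bound the input on it; ii) a fourth evaluation gives a dissipation inequality near that ellipsoid; iii) this inequality is integrated.

The Lyapunov function, the ellipsoid and the vertex argument are those of [1,4,5]. Evaluating an analysis LMI on a vector of system signals is standard in dissipativity theory [8,10]; see [11, Section 6] for a recent account. The variable $p=X^{-1}x$ used below is the one that links a quadratic Lyapunov function to its conjugate, as in the duality theory of [12]. Our contribution is the choice of vector in Lemma 1 and the proof that results from it.

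Section 2 fixes the setting and proves that lemma. Section 3 proves the main theorem and its $\mathcal L_2$ counterpart, and Section 4 concludes.

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $\mathcal L_2$ norm on $[0,\infty)$, $e_j$ for the $j$-th coordinate vector, and $\mathrm{symm}(Z):=Z+Z^T$. The operator $\mathrm{col}$ stacks its arguments vertically. For vectors $p\in\mathbb R^n$ and $b$, the Kronecker product is $p\otimes b=\mathrm{col}(p_1b,\dots,p_nb)=(I_n\otimes b)p$, and $|p\otimes b|=|p|\,|b|$. To *evaluate* a symmetric matrix $Z$ at $\xi$ means to compute $\xi^TZ\xi$.

## 2 Problem statement and preliminaries

### 2.1 Uncertain NQSs

The plant of [1] has state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, disturbance $w$ and controlled output $z$. Grouping its nominal, uncertain linear and uncertain quadratic terms, it reads

$$
\dot x=\varphi_0+\Delta_1+\Delta_2+B_ww,\qquad z=Cx, \tag{1}
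$$

where, with $j$ running from $1$ to $n$,

$$
\begin{aligned}
\varphi_0&:=Ax+Bu+\mathrm{col}_j\bigl(x^T(F_jx+G_ju)\bigr),\\
\Delta_1&:=DH(E_1x+E_2u),\\
\Delta_2&:=\mathrm{col}_j\bigl(x^TDH(R_jx+S_ju)\bigr).
\end{aligned}
$$

All matrices except $H$ are known and constant. The uncertainty $H$ is *admissible* if it is a measurable function of time, possibly constant, with $H^TH\le I$. Given positive numbers $u_{j,\max}$, the input is required to satisfy

$$
|u_j(t)|\le u_{j,\max},\qquad j=1,\dots,m. \tag{2}
$$

We put $U_{\max}:=\mathrm{diag}(u_{1,\max},\dots,u_{m,\max})$.

### 2.2 Problems statement

Both problems concern a feedback $u=Kx$ and a polytope with the two descriptions

$$
\mathcal P=\mathrm{conv}\{x_{(1)},\dots,x_{(r)}\}=\{x:\ a_k^Tx\le1,\ k=1,\dots,q\}. \tag{3}
$$

#### 2.2.1 Guaranteed quadratic cost

For symmetric positive definite $Q$ and $R$, let

$$
J_2:=\int_0^\infty (x^TQx+u^TRu)\,dt .
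$$

**Definition 1** ([1]). Let $B_w=0$. The feedback $u=Kx$ is a *quadratic guaranteed cost controller* (QGCC) on $\mathcal P$, with cost matrix $P>0$, if for every admissible $H$:

i) the origin is locally exponentially stable, and every trajectory with $x(0)=x_0\in\mathcal P$ converges to it exponentially;

ii) $J_2\le x_0^TPx_0$ for every $x_0\in\mathcal P$.

#### 2.2.2 Guaranteed $\mathcal L_2$ performance

Let $J_\infty:=\|z\|_2^2-\|w\|_2^2$.

**Definition 2.** The feedback $u=Kx$ is a *guaranteed $\mathcal L_2$-performance controller* (G$\mathcal L_2$PC) if there is $\mu\in(0,1)$ such that, for every admissible $H$:

i) the origin is locally exponentially stable when $w=0$;

ii) $J_\infty\le-\mu\|w\|_2^2$ whenever $x(0)=0$ and $\|w\|_2\le1$.

**Remark 1.** In [1], condition ii) is printed as $\sup_{\|w\|_2\le1}J_\infty<0$. This cannot hold literally, since $w=0$ gives $J_\infty=0$. The purpose stated there is an $\mathcal L_2$-gain smaller than one over these disturbances, and Definition 2 expresses this: the gain is at most $\sqrt{1-\mu}$. The correction does not concern Theorem 1.

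### 2.3 Some ancillary results

Apart from elementary linear algebra, convexity and calculus, we use only the basic existence and continuation theorem for differential equations [13, Section I.5]. It applies because the closed-loop vector field is polynomial in $x$, with coefficients that are locally integrable in time.

*Continuation.* If $\Omega$ is open and $x_0\in\Omega$, there is a unique locally absolutely continuous solution with $x(0)=x_0$ and values in $\Omega$, on a maximal interval $[0,T)$. If this solution stays in a compact subset of $\Omega$, then $T=\infty$.

Fix a symmetric $X>0$, a matrix $Y\in\mathbb R^{m\times n}$ and scalars $\epsilon_1,\epsilon_2>0$. For $x\in\mathbb R^n$, set

$$
p:=X^{-1}x,\qquad u:=Yp,\qquad v(x):=x^TX^{-1}x=p^TXp,
$$

and let $\mathcal E:=\{x: v(x)\le1\}$. Along closed-loop solutions, $\dot v=2p^T\dot x$ almost everywhere. The LMIs are built from the blocks

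$$
\begin{aligned}
\Xi(y)&:=\mathrm{symm}(AX+BY)+\epsilon_1DD^T\\
&\qquad+\mathrm{symm}\begin{pmatrix}(F_1X+G_1Y)^Ty&\cdots&(F_nX+G_nY)^Ty\end{pmatrix},\\
W&:=E_1X+E_2Y,\qquad M:=\mathrm{col}_j(R_jX+S_jY),\qquad \Pi(y):=\epsilon_2\,(I_n\otimes D^Ty).
\end{aligned}
$$

Both $\Xi$ and $\Pi$ are affine in $y\in\mathbb R^n$.

**Lemma 1.** *Let $x\in\mathbb R^n$ and $H^TH\le I$, and put*

$$
\xi_1:=H^TD^Tp,\qquad \xi_2:=p\otimes H^TD^Tx,\qquad \xi_3:=p\otimes D^Tx .
$$

*Then the value of*

$$
N(x):=\begin{pmatrix}\Xi(x)&W^T&M^T&\Pi(x)^T\\ W&-\epsilon_1I&0&0\\ M&0&-\epsilon_2I&0\\ \Pi(x)&0&0&-\epsilon_2I\end{pmatrix}
$$

*at $\mathrm{col}(p,\xi_1,\xi_2,\xi_3)$ equals $2p^T(\varphi_0+\Delta_1+\Delta_2)+\sigma$, where*

$$
\sigma:=\epsilon_1\bigl(|D^Tp|^2-|H^TD^Tp|^2\bigr)+\epsilon_2|p|^2\bigl(|D^Tx|^2-|H^TD^Tx|^2\bigr)\ge0 .
$$

**Proof.** Since $Xp=x$ and $Yp=u$, we have $Wp=E_1x+E_2u$ and $Mp=\mathrm{col}_j(R_jx+S_ju)$. Also $\Pi(x)p=\epsilon_2\xi_3$. The value in question is the sum of the four terms

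$$
\begin{aligned}
p^T\Xi(x)p&=2p^T\varphi_0+\epsilon_1|D^Tp|^2,\\
2\xi_1^TWp-\epsilon_1|\xi_1|^2&=2p^T\Delta_1-\epsilon_1|H^TD^Tp|^2,\\
2\xi_2^TMp-\epsilon_2|\xi_2|^2&=2p^T\Delta_2-\epsilon_2|p|^2|H^TD^Tx|^2,\\
2\xi_3^T\Pi(x)p-\epsilon_2|\xi_3|^2&=\epsilon_2|p|^2|D^Tx|^2 .
\end{aligned}
$$

Finally, $\sigma\ge0$ because $H^T$ has the same spectral norm as $H$, which is at most one. ∎

## 3 Main Results

### 3.1 Design of QGCCs

Insert two block rows and columns into $N(y)$, in the second and third positions, to obtain

$$
\Lambda(y):=\begin{pmatrix}
\Xi(y)&X&Y^T&W^T&M^T&\Pi(y)^T\\
X&-Q^{-1}&0&0&0&0\\
Y&0&-R^{-1}&0&0&0\\
W&0&0&-\epsilon_1I&0&0\\
M&0&0&0&-\epsilon_2I&0\\
\Pi(y)&0&0&0&0&-\epsilon_2I
\end{pmatrix}.
$$

The matrix $\gamma\Lambda(x_{(i)}/\gamma)$ is, entry by entry, the one in [1, Theorem 1], where $\gamma\,\Xi(x_{(i)}/\gamma)$ is called $L_{(i)}$ and $\Pi(x_{(i)})$ is called $\Gamma_{(i)}$.

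**Theorem 1** ([1, Theorem 1]). *Consider system (1) with $B_w=0$ and the polytope (3). Suppose that $0<\gamma<1$, $\epsilon_1,\epsilon_2>0$, $X=X^T>0$ and $Y$ satisfy*

$$
\begin{pmatrix}1&\gamma a_k^TX\\ \gamma Xa_k&X\end{pmatrix}\ge0,\qquad k=1,\dots,q, \tag{4a}
$$

$$
\begin{pmatrix}1&x_{(i)}^T\\ x_{(i)}&X\end{pmatrix}\ge0,\qquad i=1,\dots,r, \tag{4b}
$$

$$
\begin{pmatrix}U_{\max}^2&Y\\ Y^T&X\end{pmatrix}\ge0, \tag{4c}
$$

$$
\gamma\Lambda(x_{(i)}/\gamma)<0,\qquad i=1,\dots,r. \tag{4d}
$$

*Then $u=YX^{-1}x$ is a QGCC on $\mathcal P$ with cost matrix $X^{-1}$, and (2) holds along every trajectory starting in $\mathcal P$.*

**Proof.** **i)** Evaluate (4a) at $\mathrm{col}(1,-p)$, (4b) at $\mathrm{col}(1,-X^{-1}x_{(i)})$, and (4c) at $\mathrm{col}(\pm e_j/u_{j,\max},-p)$. This gives, respectively,

$$
2\gamma a_k^Tx\le1+v(x),\qquad v(x_{(i)})\le1,\qquad \frac{2|u_j|}{u_{j,\max}}\le1+v(x). \tag{5}
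$$

Since $\mathcal E$ is convex, it follows that $\mathcal P\subset\mathcal E\subset\gamma^{-1}\mathcal P$, and that (2) holds on $\mathcal E$.

**ii)** The set $\Omega:=\{y:\Lambda(y)<0\}$ is open and convex, because $\Lambda$ is affine. By (4d) it contains the vertices of $\gamma^{-1}\mathcal P$, so it contains $\mathcal E$.

For $x\in\Omega$, evaluate $\Lambda(x)$ at

$$
\xi:=\mathrm{col}(p,\ Qx,\ Ru,\ \xi_1,\ \xi_2,\ \xi_3).
$$

The two inserted rows and columns contribute $2x^TQx-x^TQx$ and $2u^TRu-u^TRu$. By Lemma 1, the rest contributes $\dot v+\sigma$. Hence

$$
\dot v+x^TQx+u^TRu=\xi^T\Lambda(x)\xi-\sigma\le0\qquad\text{on }\Omega. \tag{6}
$$

**iii)** Let $x_0\in\mathcal E$ and let $H$ be admissible. By (6), $v$ does not increase along the maximal solution in $\Omega$. That solution therefore stays in the compact set $\mathcal E\subset\Omega$, so it exists for all $t\ge0$ and satisfies (2).

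With $\alpha:=\lambda_{\min}(Q)\lambda_{\min}(X)>0$ we have $x^TQx\ge\alpha v(x)$. Thus (6) gives $\dot v\le-\alpha v$, and so

$$
v(x(t))\le e^{-\alpha t}v(x_0).
$$

As $v$ is a positive definite quadratic form, this is exponential stability on $\mathcal E$, which is a neighbourhood of the origin containing $\mathcal P$. Integrating (6) and using $v\ge0$ gives $J_2\le v(x_0)=x_0^TX^{-1}x_0$. ∎

**Remark 2.** Taking Schur complements amounts to choosing $\xi_1=\epsilon_1^{-1}Wp$ and $\xi_2=\epsilon_2^{-1}Mp$, the maximizers of the quadratic form. That choice produces the terms $\epsilon_1^{-1}|Wp|^2$ and $\epsilon_2^{-1}|Mp|^2$. They do not occur in $\dot v$, so a separate lemma is needed to relate them to the uncertainty. With the vectors of Lemma 1 they never appear, and $\Delta_1$ and $\Delta_2$ come directly from the off-diagonal blocks.

**Remark 3.** Invariance of an ellipsoid is a hypothesis of [1, Lemma 2]. Here it is proved in step iii). Since $\Omega$ is open, the argument also covers initial states on the boundary of $\mathcal E$, even where $\mathcal E$ touches the boundary of $\gamma^{-1}\mathcal P$.

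### 3.2 Design of G$\mathcal L_2$PCs

The second theorem of [1] uses a different pair of inserted rows and columns, now in the third and sixth positions:

$$
\Lambda_\infty(y):=\begin{pmatrix}
\Xi(y)&W^T&XC^T&M^T&\Pi(y)^T&B_w\\
W&-\epsilon_1I&0&0&0&0\\
CX&0&-I&0&0&0\\
M&0&0&-\epsilon_2I&0&0\\
\Pi(y)&0&0&0&-\epsilon_2I&0\\
B_w^T&0&0&0&0&-I
\end{pmatrix}.
$$

**Theorem 2** ([1, Theorem 2], read as in Remark 1). *Consider system (1) and the polytope (3). Suppose that $\epsilon_1,\epsilon_2>0$, $X=X^T>0$ and $Y$ satisfy (4a) with $\gamma=1$, (4c), and*

$$
\Lambda_\infty(x_{(i)})<0,\qquad i=1,\dots,r .
$$

*Then $u=YX^{-1}x$ is a G$\mathcal L_2$PC. Moreover, every trajectory with $x(0)=0$ and $\|w\|_2\le1$ stays in $\mathcal E\subset\mathcal P$ and satisfies (2).*

**Proof.** The first and third inequalities in (5) show that $\mathcal E\subset\mathcal P$ and that (2) holds on $\mathcal E$. Choose $\mu\in(0,1)$ with $\Lambda_\infty(x_{(i)})<-\mu I$ for all $i$. The open convex set $\Omega:=\{y:\Lambda_\infty(y)<-\mu I\}$ then contains $\mathcal P$, and hence $\mathcal E$.

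For $x\in\Omega$, evaluate $\Lambda_\infty(x)$ at $\mathrm{col}(p,\xi_1,z,\xi_2,\xi_3,w)$. The inserted rows and columns contribute $|z|^2$ and $2p^TB_ww-|w|^2$. Lemma 1 therefore gives

$$
\dot v+|z|^2-|w|^2\le-\mu\bigl(|p|^2+|w|^2\bigr)\qquad\text{on }\Omega. \tag{7}
$$

Along the maximal solution in $\Omega$, it follows that

$$
v(x(t))+\int_0^t|z|^2\,ds\le v(x_0)+(1-\mu)\int_0^t|w|^2\,ds. \tag{8}
$$

The right-hand side is at most one if $x_0=0$ and $\|w\|_2\le1$, and also if $x_0\in\mathcal E$ and $w=0$. In both cases the solution stays in $\mathcal E$, so it exists for all $t\ge0$ and satisfies (2).

In the first case, letting $t\to\infty$ in (8) gives $J_\infty\le-\mu\|w\|_2^2$. In the second, (7) and $v=p^TXp\le\lambda_{\max}(X)|p|^2$ give $\dot v\le-\mu v/\lambda_{\max}(X)$, which is exponential stability on $\mathcal E$. ∎

## 4 Conclusions

The guaranteed cost theorem of [1] has been proved under its original hypotheses from the three inequalities (5), the identity (6), and the continuation of solutions that remain in a compact set. The same computation yields the $\mathcal L_2$ result, once its performance requirement is read as a gain bound. The LMIs are unchanged, so the design procedures based on them in [1] apply as before.
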